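# The Cost of Weak Interference in Delay-Aware Device-to-Device Communications at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay-aware power control for D2D networks is often designed on the premise that carrier sensing leaves the queues only weakly coupled. We determine how much the remaining coupling adds to the optimal delay-plus-power cost. We consider a fixed finite network with a fixed slot length, random back-off access, i.i.d. Rayleigh fading, light-tailed arrivals and no peak power limit, and we treat interference as noise. When the cross-channel gain $\epsilon$ and the noise power are below a constant, we find the exact exponent of the added cost for every relative scaling of the two. At fixed noise the added cost has order $\epsilon$. Its worst case over the noise is $\epsilon^{\min(1,2\eta)+o(1)}$, where $\eta$ is an explicit function of the traffic and the sensing graph that tends to zero as the load grows. For noise at most $\epsilon^3$ we also find the logarithmic factor. As both parameters vanish, a one-step lookahead rule built from single-link priority functions has an optimality gap negligible compared with the added cost.

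## I. Introduction

In a device-to-device (D2D) network, interference ties the queues of different links together, so delay-aware power control is a $K$-dimensional Markov decision process (MDP). Wang, Zhang and Lau [1] reduce this problem using carrier sensing. Links that transmit together are farther apart than the sensing distance $\delta$, so their cross gains have order $\epsilon=\delta^{-2}$. They expand a fluid priority function around the interference-free system and report an error of order $\delta^{-2}$ for short slots. A general version of the method is given in [2], and fluid value functions for power management are studied in [3].

These expansions keep the noise fixed and let the interference fall below it. Short D2D links often operate in the opposite regime. With the simulation parameters of [1], an average-power interferer at the sensing distance is about 36 dB above the noise. We therefore ask: *does carrier sensing decouple the queues uniformly in the SNR, and at what rate?*

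To our knowledge this has not been studied. The single-link power-delay tradeoff is known for large delay [4] and small delay [5]. Random access and retransmission are known to produce heavy tails and phase transitions in delay [6], [7], but those works do not concern the optimal cost of queue-aware power control. The question raises three difficulties.

- **Challenges due to the Non-Perturbative Interference:** At high SNR, a rate vector is usually either cheap or infeasible. The loss comes from rare slots that a Taylor expansion in $\epsilon$ does not see.
- **Challenges due to the Silent Periods:** Carrier sensing silences a link for a geometric number of slots. The SINR needed to clear the resulting backlog is exponential in that backlog, so it has a power-law tail.
- **Challenges due to the Unknown Optimal Policy:** The loss is a small difference between two MDP values, and a lower bound must hold for every policy.

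Sections II and III set up the model, which is that of [1] with a fixed slot length and random back-off access. Section IV treats small cross gain and small noise. Theorem 1 gives a first-order formula for the loss and a policy that attains it. Theorem 2 gives its exponent at every ratio of interference to noise, and Theorem 3 gives its exact order when the noise is at most $\epsilon^3$. The order $\delta^{-2}$ holds at fixed SNR. It fails to hold uniformly in the SNR once the load passes an explicit threshold. Section V gives examples.

We borrow the least-power formula of [8], outage exponents as in [9], one-step improvement of a separable value function as in [10], and weighted-norm comparison of Markov chains as in [11].

## II. System Model

There are $K$ links. Time is measured in slots, and data in nats per unit of bandwidth and slot length. The MAC, fading and arrival processes are mutually independent and i.i.d. over slots.

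### A. Topology and MAC Layer Model

Two links are *neighbors* if their transmitters are within distance $\delta$. Link $k$ has $d_k$ neighbors. Let $\mathcal E$ be the set of pairs of non-neighbors, which we call *compatible*. We assume $\mathcal E\ne\emptyset$, since otherwise there is no interference.

**Assumption 1 (Random Back-Off).** In each slot the links draw i.i.d. continuous timers. Link $k$ is active ($\sigma_k=1$) if its timer is smaller than those of all its neighbors, and silent ($\sigma_k=0$) otherwise.

This is the Matérn type II rule. It has the access probabilities $1/(d_k+1)$ required in [1, Assumption 3]. Let $\pi_S$ be the probability that all links in $S$ are silent, with $\pi_\emptyset=1$. Then $\pi_S\le 1-1/K$ for $S\neq\emptyset$. Appendix A proves two further properties.

- **(M1)** A compatible pair is active together with positive probability, and $\pi_{jk}\ge\pi_j\pi_k$.
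- **(M2)** If $S$ is a subset of a compatible pair, $\pi_S>0$ and $i\notin S$, then $\pi_{S\cup\{i\}}<\pi_S$.

### B. Physical Layer Model

Let $\rho$ be the noise power and $\rho p_k\geq0$ the transmit power, with $p_k=0$ for silent links. Link $k$ has rate $\ln(1+\mathrm{SINR}_k)$, where

$$\mathrm{SINR}_k=\frac{h_kp_k}{1+\epsilon\sum_{j}G_{kj}p_j}.$$

**Assumption 2 (Rayleigh Fading).** The gains $h_k$, and $G_{kj}$ for $\{j,k\}\in\mathcal E$, are independent exponential variables whose means lie in a fixed compact subset of $(0,\infty)$. All other $G_{kj}$ are set to zero.

If the layout and $\delta$ are dilated together while link lengths stay fixed, the sensing graph is unchanged and free-space path loss gives $\epsilon=\delta^{-2}$. All statements about $\delta\to\infty$ refer to this scaling.

### C. Bursty Data Source and Queue Dynamics

**Assumption 3 (Light-Tailed Sources).** The arrivals $A_k\ge0$ are independent across links, have means $\lambda_k>0$, and satisfy $M_k(a)=\mathbb E e^{aA_k}<\infty$ for all $a$.

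Link $k$ delivers $r_k=\min\{Q_k,\ln(1+\mathrm{SINR}_k)\}$, and

$$Q(1)=A(1),\qquad Q(t+1)=Q(t)-r(t)+A(t+1).$$

Products, minima and inequalities between vectors are coordinatewise, and $|\cdot|$ is the $\ell_1$ norm. Constants $c,C>0$ may depend on the network but not on $\epsilon$ or $\rho$. The symbol $\asymp$ means equality up to such constants. We write

$$\omega=\max\{\epsilon,\rho\},\qquad m=\ln(1/\omega),\qquad q_0=\min_k\lambda_k .$$

## III. Delay-Aware Control Framework

### A. Problem Formulation

A policy chooses $p(t)$ from the past and the current $(Q,\sigma,h,G)$. It is *admissible* if $\sup_t\mathbb E|Q(t)|^2<\infty$. For positive weights $\beta_k$ and $\gamma_k$, its cost is

$$L=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[\beta\cdot Q(t)+\rho\,\gamma\cdot p(t)\big].$$

The factor $1/\lambda_k$ that converts backlog to delay is absorbed in $\beta_k$. Let $\theta^*(\epsilon,\rho)$ be the infimum of $L$ over admissible policies.

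**Problem 1 (Coupling Loss).** Determine $\Delta(\epsilon,\rho)=\theta^*(\epsilon,\rho)-\theta^*(0,\rho)$.

For $0\le r\le\sigma Q$, put $x_k=(e^{r_k}-1)/h_k$ and $F_{kj}=\epsilon x_kG_{kj}$. Delivering $r$ requires $p\ge x+Fp$, and hence $p\ge p(r):=\sum_{n\ge0}F^nx$. If $p(r)$ is finite, it delivers exactly $r$. We may therefore take $r$ as the action, with power cost $\rho\Pi(r)$, where

$$\Pi(r)=\gamma\cdot x+I(r),\qquad I(r)=\sum_{n\ge1}\gamma\cdot F^nx\in[0,\infty].$$

Both $\Pi$ and $I$ are nondecreasing and lower semicontinuous.

### B. Optimality Conditions for the Base System

**Lemma 1 (Per-Flow Priority Function).** For $0<\rho\le1$ there are a number $\theta_k$ and a convex function $U_k$ such that

$$U_k(0)=0,\qquad \beta_k\le U_k'(y)\le C(1+y),\tag{1}$$

$$\theta_k+U_k(y)=\mathbb E\Big[\beta_k(y+A_k)+\min_{0\le r\le\sigma_k(y+A_k)}\phi_k(r;y+A_k)\Big].\tag{2}$$

Here $U_k'$ is the right derivative, and $\phi_k(r;q)=\rho\gamma_k(e^r-1)/h_k+U_k(q-r)$.

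*Proof:* See Appendix A.

Let $r_k^0(q)$ be the minimizer of $\phi_k(\cdot\,;q)$ on $[0,\sigma_kq]$, and let $R_k(r;q)=\phi_k(r;q)-\phi_k(r_k^0(q);q)$. Define the *one-slot loss*

$$g(Q)=\min_{0\le r\le\sigma Q}\Big\{\sum_kR_k(r_k;Q_k)+\rho I(r)\Big\},\tag{3}$$

and let $\bar g(Q)$ be its mean over $(\sigma,h,G)$.

The *clearing chain* empties every active queue:

$$W(1)=A(1),\qquad W(t+1)=(1-\sigma(t))W(t)+A(t+1).$$

Every policy has $Q(t)\ge W(t)$. Let $W$ have the stationary law of this chain, and put $\Delta_1=\mathbb E\,\bar g(W)$. Computing $\Delta_1$ needs only one-dimensional Bellman equations.

## IV. Coupling Loss and Power Control Solution

### A. First-Order Approximation

**Algorithm 1 (One-Step Lookahead).** In each slot, choose a measurable minimizer $r$ of $\rho\Pi(r)+\sum_kU_k(Q_k-r_k)$ over $0\le r\le\sigma Q$, and transmit with $p(r)$.

**Theorem 1 (First-Order Formula).** Under Assumptions 1–3 there are $\omega_0,\kappa>0$ such that, for all $\epsilon,\rho\in(0,\omega_0]$, Algorithm 1 is admissible and its cost $L_{\rm alg}$ satisfies

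$$\Delta_1\le\Delta\le L_{\rm alg}-\theta^*(0,\rho)\le(1+C\omega^\kappa)\Delta_1 .$$

*Proof:* See Appendices B–D.

Thus $L_{\rm alg}-\theta^*(\epsilon,\rho)=o(\Delta)$ as $\epsilon,\rho\to0$ at any relative speed. The algorithm assumes that the non-convex per-slot problem is solved exactly.

### B. The Coupling Exponent

For a compatible pair, define the compact convex set

$$\mathcal D_{jk}=\Big\{(a_j,a_k)\in[0,1]^2:\ \pi_S\prod_{i\in S}M_i(a_i)\le1\ \text{ for } S=\{j\},\{k\},\{j,k\}\Big\}.$$

For $s\in[1,2]$, let

$$\chi(s)=\min_{\{j,k\}\in\mathcal E}\ \max_{a\in\mathcal D_{jk}}\big[a_j+a_k-(s-1)|a_j-a_k|\big].\tag{4}$$

Let $\eta_S>0$ solve $\pi_S\prod_{i\in S}M_i(\eta_S)=1$, with $\eta_S=\infty$ if $\pi_S=0$. Put

$$\eta=\min_{\{j,k\}\in\mathcal E}\min\{1,\eta_j,\eta_k,\eta_{jk}\}.$$

Then $2\eta=\chi(2)\le\chi(s)\le2$.

**Theorem 2 (Exact Exponent).** Under Assumptions 1–3, for each $\zeta>0$ there is $C_\zeta$ such that, for all $\epsilon,\rho\in(0,\omega_0]$,

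$$C_\zeta^{-1}\,\epsilon\,\omega^{\chi(s)-1+\zeta}\le\Delta(\epsilon,\rho)\le C_\zeta\,\epsilon\,\omega^{\chi(s)-1-\zeta},\qquad s=\min\Big\{2,\frac{\ln\rho}{\ln\omega}\Big\}.$$

*Proof:* See Appendix D.

At fixed $\rho\le\omega_0$ this gives $\Delta=\Theta(\epsilon)$, the order suggested by [1]. For $\rho=\epsilon^\mu$ it gives $\Delta=\epsilon^{e(\mu)+o(1)}$, where

$$e(\mu)=\begin{cases}1+\mu(\chi(1)-1),&0<\mu\le1,\\ \chi(\mu),&1\le\mu\le2,\\ 2\eta,&\mu\ge2.\end{cases}$$

**Corollary 1 (Critical Load).** As $\epsilon\to0$,

$$\sup_{0<\rho\le\omega_0}\Delta(\epsilon,\rho)=\begin{cases}\Theta(\epsilon),&\eta>1/2,\\ \epsilon^{2\eta+o(1)},&\eta\le1/2.\end{cases}$$

Moreover, $\eta<1/2$ whenever some link in a compatible pair has $d_k\lambda_k\ge2$.

*Proof:* We have $\chi(s)\ge2\eta$ and $\epsilon\le\omega\le1$, so Theorem 2 gives the upper bounds. The choices $\rho=\omega_0$ and $\rho=\epsilon^2$ give the lower bounds. For $d_k\ge1$, Jensen's inequality gives $\eta_k\le\ln(1+1/d_k)/\lambda_k<1/(d_k\lambda_k)$. ∎

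**Remark 1 (Role of Carrier Sensing).** The bounds $a_i\le1$ in $\mathcal D_{jk}$ come from deep fades, and the other constraints come from silent periods. Adding edges to the sensing graph cannot decrease any $\pi_S$. More sensing therefore never improves the exponent of a pair that remains compatible.

### C. Exact Order in the Interference-Limited Regime

For each compatible pair, count how often $\eta$ occurs in the list $(1,\,1,\,\eta_{jk},\,\min\{\eta_j,\eta_k\})$. Let $n^*\in\{1,2,3,4\}$ be the largest count.

**Theorem 3 (Logarithmic Factor).** Under Assumptions 1–3, for all sufficiently small $\epsilon$ and all $0<\rho\le\epsilon^3$,

$$\Delta(\epsilon,\rho)\asymp\epsilon^{2\eta}\,\ln^{n^*-1}(1/\epsilon).$$

*Proof:* See Appendix E.

In this regime the loss has order $\delta^{-4}\ln\delta$ if all the $\eta_S$ involved exceed 1. It has order $\delta^{-4\eta}$ if $\eta<1$ and $n^*=1$.

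### D. Closed-Form Power Control

Put $w_k=\beta_k(d_k+1)$.

**Corollary 2 (Capped Weighted Sum Rate).** There is $\mu_0$ such that the following holds for small $\epsilon$ and $0<\rho\le\epsilon^{\mu_0}$. The rule that maximizes $w\cdot r-\rho\Pi(r)$ over $0\le r\le\sigma Q$ is admissible and has cost at most $\theta^*(\epsilon,\rho)+C\epsilon^\kappa\Delta$.

These weights are static, and the queues enter only through the cap. In contrast, the per-stage problem of [1] has queue-dependent weights and no cap.

**Proposition 1 (Uncapped Weighted Sum Rate).** Consider a rule that exactly maximizes $\sum_kv_k(Q)\ln(1+\mathrm{SINR}_k)-\rho\gamma\cdot p$. Suppose each $v_k(Q)/\rho\to\infty$ as $\rho\to0$, uniformly on $\{Q\ge q_0\mathbf 1\}$. Then for every fixed $\epsilon>0$,

$$\liminf_{\rho\to0}\,[L-\theta^*(0,\rho)]\ge c,$$

where $c>0$ does not depend on $\epsilon$.

*Proofs:* See Appendix F.

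The hypothesis holds for $v_k=Q_k$. It also holds for the per-flow weights $J_k'$ of [1, Lemma 1], which are increasing and unbounded and satisfy $J_k'(q;\rho)=\rho J_k'(q/\rho;1)$. This does not contradict [1], where the noise is fixed and the slot length tends to zero. It shows that the approximation there is not uniform in the SNR.

## V. Examples

Take three links, each with constant arrivals of 4 bit/s/Hz, so that $M_k(a)=2^{4a}$.

**An isolated link and two neighbors.** Here $\mathcal D_{12}=[0,1]\times[0,\frac14]$ and $\chi(s)=2-\frac34s$. The loss exponent is not monotone in the SNR:

| Noise $\rho$ | Coupling loss $\Delta$ |
|---|---|
| small and fixed | $\Theta(\delta^{-2})$ |
| $\epsilon$ | $\delta^{-5/2+o(1)}$ |
| $\epsilon^2$ | $\delta^{-1+o(1)}$ |
| at most $\epsilon^3$ | $\Theta(\delta^{-1})$ |

**A path 1–2–3.** The only compatible pair is $\{1,3\}$, with $\pi_1=\pi_3=\frac12$ and $\pi_{13}=\frac13$. The middle link silences both ends at once, so the joint constraint binds and $2\eta=\frac14\log_23$. For $\rho\le\epsilon^3$ the loss has order $\delta^{-(\log_23)/2}\approx\delta^{-0.79}$.

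## VI. Conclusion

For a fixed network with random back-off, small cross gains and small noise, the cost of coupling is asymptotic to the mean one-slot loss of the clearing chain. Its exponent is given by the two-variable programs in (4). Under heavy load, the silent periods created by carrier sensing make the worst-case loss decay more slowly than $\delta^{-2}$. We have not tracked how the constants depend on $K$, and we have not treated peak power limits or MAC protocols with memory.

## Appendix A: MAC Properties and Proof of Lemma 1

**(M1).** Let $N$ be the size of the union of the closed neighborhoods of $j$ and $k$. If both links are active, one of them has the smallest timer in this union. Conditioning on which one gives

$$\Pr[\sigma_j=\sigma_k=1]=\frac1N\Big(\frac1{d_j+1}+\frac1{d_k+1}\Big)\ge\frac1{(d_j+1)(d_k+1)},$$

because $N\le d_j+d_k+2$. This is equivalent to $\pi_{jk}\ge\pi_j\pi_k$.

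**(M2).** Give $i$ the smallest timer and the members of $S$ the largest. Since $\pi_S>0$, each member of $S$ has a neighbor, and that neighbor lies outside $S$. So $S$ is silent and $i$ is active.

**Lemma 1.** Drop the index $k$. For $\alpha<1$, the optimal discounted cost solves

$$U^\alpha(y)=\mathbb E\Big[\beta(y+A)+\min_r\{\rho\gamma(e^r-1)/h+\alpha U^\alpha(y+A-r)\}\Big].$$

It is the increasing limit of value iteration from zero. The minimization preserves convexity, being a partial minimization over a convex set. It also preserves monotonicity: for a smaller queue $q$, replace $r$ by $\min\{r,q\}$. Hence $U^\alpha$ is convex with slope at least $\beta$.

Consider the policy that serves $\min\{Q,\bar r\}$ whenever $\sigma=1$ and $h\ge1$, with $\bar r$ large enough to make the drift negative. Its power cost per slot is bounded. Its residual queue is a reflected random walk with negative drift and light-tailed steps. So its mean cost per slot from zero is bounded, and its expected cost from $y$ until the queue empties is at most $C(1+y)^2$. Therefore

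$$(1-\alpha)U^\alpha(0)\le C,\qquad U^\alpha(y)-U^\alpha(0)\le C(1+y)^2,$$

uniformly in $\alpha$ and $\rho\le1$. Convexity now bounds the slope by $C(1+y)$. By the Arzelà–Ascoli theorem, $(1-\alpha)U^\alpha(0)$ and $U^\alpha-U^\alpha(0)$ converge along a sequence $\alpha\uparrow1$. Dominated convergence gives (2). ∎

## Appendix B: A Lower Bound for Every Policy

Let $\theta^0=\sum_k\theta_k$. Apply (2) at the residual queues $y=Q_k(t-1)-r_k(t-1)$ and sum over $k$ and $t$. The $U_k$ terms telescope, and the boundary term is bounded by admissibility. Thus

$$L=\theta^0+\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\Big[\sum_kR_k(r_k(t);Q_k(t))+\rho I(r(t))\Big].\tag{5}$$

The bracket is at least $g(Q(t))$, with equality under Algorithm 1.

**Lemma 2.** The function $g$ is nondecreasing, and $\theta^*(\epsilon,\rho)\ge\theta^0+\Delta_1$.

*Proof:* Let $Q\le Q'$, let $r'$ attain $g(Q')$, and put $r=\min\{r',r^0(Q)\}$. Then $I(r)\le I(r')$.

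If $r_k=r_k^0(Q_k)$, then $R_k(r_k;Q_k)=0$. Otherwise $r_k=r_k'<r_k^0(Q_k)$. By convexity, $U_k(Q_k'-v)-U_k(Q_k-v)$ is nonincreasing in $v$, so

$$R_k(r_k;Q_k)\le\phi_k(r_k';Q_k')-\phi_k(r_k^0(Q_k);Q_k')\le R_k(r_k';Q_k').$$

Hence $g(Q)\le g(Q')$.

Now look backward from slot $t$. Let $S_i$ be the set of links silent in all of the slots $t-i,\dots,t-1$, with $S_0$ the set of all links. In stationarity,

$$W_k=\sum_{i\ge0}\mathbf 1\{k\in S_i\}A_k(t-i).\tag{6}$$

The chain $W(t)$ has the law of this sum restricted to $i<t$, so $\mathbb E\bar g(W(t))\uparrow\Delta_1$. The claim follows from (5) and $Q(t)\ge W(t)$. ∎

## Appendix C: Bounds on the One-Slot Loss

This appendix uses only the convexity of $U_k$ and (1). We write $\chi=\chi(s)$ and assume $m\ge1$.

### 1. Upper bound

Put $\bar G=1+\sum_{k,j}G_{kj}$, $x_{(1)}=\max_kx_k$ and $x_{(2)}=\max_{j\ne k}x_jx_k$. Each term of $F^nx$ contains $n+1$ factors $x_i$, and consecutive indices are distinct. Grouping these factors in consecutive pairs and summing over $n$ gives

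$$\epsilon^2\bar G^2x_{(2)}\le\tfrac12\quad\Longrightarrow\quad I(r)\le Cx_{(2)}\big(\epsilon\bar G+\epsilon^2\bar G^2x_{(1)}\big).\tag{7}$$

Let $\kappa_0<1$ be the largest ratio $\pi_{S\cup\{i\}}/\pi_S$ in (M2). Fix $u\in(0,1]$ with $\kappa_0\prod_iM_i(u)\le1$. Call $b\in[u/2,1]^K$ *$\zeta$-safe* if

$$\pi_S\prod_{i\in S}M_i(b_i)\le(1-1/K)^\zeta\quad\text{for all }S\ne\emptyset.$$

**Lemma 3.** For $0<\zeta\le\frac14$ there are $\zeta$-safe vectors $b^{jk}$, $\{j,k\}\in\mathcal E$, such that

$$\bar g(Q)\le C_\zeta\,\epsilon\,\omega^{\chi-1-4\zeta}\sum_{\{j,k\}\in\mathcal E}e^{b^{jk}\cdot Q}.$$

*Proof:* Put $B=\bar G+|Q|$ and $X_k=\min\{e^{Q_k}/h_k,1/\rho\}$, and evaluate $x$ at $r^0(Q)$. If $r_k^0>0$, optimality gives $\rho\gamma_ke^{r_k^0}/h_k\le U_k'(Q_k-r^0_k)\le CB$. Hence $x_k\le CB\sigma_kX_k$.

Taking $r=0$ in (3) gives $g\le CB^2$. If the condition in (7) holds, taking $r=r^0$ gives $g\le CB^3\epsilon\omega x_{(2)}$. If it fails, then $\epsilon\omega x_{(2)}\ge1/(2B^2)$. In both cases $g\le CB^4\min\{1,\epsilon\omega x_{(2)}\}$, so

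$$g\le CB^6\sum_{\mathcal E}\min\{1,\epsilon\omega X_jX_k\}=CB^6\,\frac\epsilon\omega\sum_{\mathcal E}\min\{1,\omega^2X_jX_k\}.\tag{8}$$

The equality is trivial if $\omega=\epsilon$. If $\omega=\rho$, it follows from $X_i\le1/\rho$.

Fix a pair and let $a$ attain its maximum in (4). If $s=2$, choose $a$ with equal coordinates. Label the pair so that $a_j\le a_k$, and put $a'=(1-2\zeta)a$. Then

$$\min\{1,\omega^2X_jX_k\}\le(\omega^2X_jX_k)^{a_k'}\le\omega^{2a_k'}\rho^{-(a_k'-a_j')}\prod_{i=j,k}\big(e^{Q_i}/h_i\big)^{a_i'}.$$

The prefactor is at most $\omega^{(1-2\zeta)\chi}\le\omega^{\chi-4\zeta}$. Also, $\mathbb Eh_i^{-a_i'}\le C_\zeta$.

Extend $a$ by zeros and put $\hat a_i=\max\{a_i,u\}$. We claim that $\pi_S\prod_{i\in S}M_i(\hat a_i)\le1$ for every $S$. Let $S'=\{i\in S:a_i\ge u\}\subseteq\{j,k\}$. If $S'=S$, the claim follows from $a\in\mathcal D_{jk}$. Otherwise $\pi_S\le\kappa_0\pi_{S'}$, and it follows from $a\in\mathcal D_{jk}$ and the choice of $u$.

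Jensen's inequality gives $M_i((1-\zeta)\hat a_i)\le M_i(\hat a_i)^{1-\zeta}$, so $b^{jk}=(1-\zeta)\hat a$ is $\zeta$-safe. Since $\hat a\ge u\mathbf 1$, we have $(1+|Q|)^6e^{a'\cdot Q}\le C_\zeta e^{b^{jk}\cdot Q}$. Averaging (8) completes the proof. ∎

### 2. Lower bound

Put $c_0=\min\{1,\min_k\beta_k/\gamma_k\}$.

**Lemma 4.** There is a constant $G_0$ with the following property. Suppose $j$ and $k$ are active and $G_{jk},G_{kj}\ge G_0$. Suppose also that for some $q_i\in[q_0,Q_i]$, $i=j,k$, the numbers $\hat X_i=e^{q_i}/h_i$ satisfy

$$\hat X_i\le c_0/\rho,\qquad \hat X_j\hat X_k\ge c_0^2/(4\omega^2).$$

Then $g(Q)\ge c\,\epsilon/\omega$.

*Proof:* On $[0,q_i]$, (1) gives $\phi_i'(r)\le\beta_i(e^{r-q_i}-1)$. So $R_i\ge c$ whenever $r_i\le q_i-q_0/2$.

If this happens for neither link, then $x_i\ge(e^{-q_0/2}-e^{-q_0})\hat X_i$ for both, and $x_jx_k\ge c_1/\omega^2$ for a constant $c_1>0$. Take $G_0=c_1^{-1/2}$. If $\omega=\rho$, then $\rho I\ge\rho\gamma_j\epsilon G_0x_jx_k\ge c\epsilon/\omega$. If $\omega=\epsilon$, then $F_{jk}F_{kj}\ge1$ and $I=\infty$. ∎

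**Lemma 5.** $\Delta_1\ge\epsilon\,\omega^{\chi-1}e^{-C\sqrt m}$.

*Proof:* Take a pair that attains the minimum in (4). The bracket in (4) is the minimum of $a\cdot z$ over the segment $\{z_j+z_k=2,\ z_j,z_k\le s\}$. By the minimax theorem, some $z$ on this segment has $\max_{a\in\mathcal D_{jk}}a\cdot z=\chi$. Let $a$ be a maximizer, and write $\Lambda_i=\ln M_i$.

*Multipliers.* Slater's condition holds. So there are multipliers $n_S\ge0$ for the constraints $\ln\pi_S+\sum_{i\in S}\Lambda_i(a_i)\le0$, and $f_i\ge0$ for $a_i\le1$, each zero unless its constraint is tight. We take $n_S=0$ when $\pi_S=0$. With $y_i=\sum_{S\ni i}n_S\Lambda_i'(a_i)$, the Karush–Kuhn–Tucker conditions give

$$y_i+f_i\ge z_i,\qquad\sum_{i=j,k}(a_iy_i+f_i)=\chi.\tag{9}$$

The $n_S$ are bounded uniformly in $s$. Indeed, $\Lambda_i(a)\le a\Lambda_i'(a)$ gives $\sum_Sn_S\ln(1/\pi_S)\le\sum_ia_iy_i\le2$.

If $n_j$ and $n_k$ are both positive, (M1) forces the joint constraint to be tight as well. We can then subtract $\min\{n_j,n_k\}$ from both and add it to $n_{jk}$, without changing $y$. So assume $n_j=0$.

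*Silent periods and arrivals.* Going backward in (6), require both links to be silent for $\lceil mn_{jk}\rceil$ slots, and link $k$ for $\lceil mn_k\rceil$ more. This has probability at least $c\prod_S\pi_S^{mn_S}$. On this event $W_i$ contains its latest arrival and at least $N_i=m\sum_{S\ni i}n_S+O(1)$ earlier ones, where $N_i\Lambda_i'(a_i)\ge my_i$.

Tilt these $N_i$ arrivals by $e^{a_iA_i}$ and apply Chebyshev's inequality under the tilted law. Their sum is at least $my_i-C_1\sqrt m$ with probability at least

$$\exp\{-N_i[a_i\Lambda_i'(a_i)-\Lambda_i(a_i)]-C\sqrt m\}.$$

The latest arrival is at least $q_0$ with positive probability. Multiplying these probabilities and using the tight constraints, we get

$$\Pr\big[W_i\ge q_0+(my_i-C_1\sqrt m)^+,\ i=j,k\big]\ge\omega^{a_jy_j+a_ky_k}e^{-C\sqrt m}.$$

*Fading.* Put $\tilde f_i=\min\{z_i,f_i+C_1/\sqrt m\}$ and $q_i=q_0+m(z_i-\tilde f_i)$. By (9), $q_i\le W_i$ on the event above. Require that both links be active, that $G_{jk},G_{kj}\ge G_0$, and that

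$$1\le c_0e^{-q_0}\omega^{-\tilde f_i}h_i\le2,\qquad i=j,k.$$

This event is independent of $W$ and has probability at least $\omega^{f_j+f_k}e^{-C\sqrt m}$. On it, $\frac12c_0\omega^{-z_i}\le\hat X_i\le c_0\omega^{-z_i}\le c_0/\rho$, so Lemma 4 applies. By (9), the total probability is at least $\omega^\chi e^{-C\sqrt m}$. ∎

## Appendix D: Proofs of Theorems 1 and 2

**Lemma 6.** Let $b$ be $\zeta$-safe and $V(q)=e^{b\cdot q}$. Then $\mathbb EV(W)\le C_\zeta$. Moreover, run Algorithm 1 with any convex functions $U_k$ satisfying (1), allowing $\epsilon=0$. If $\omega$ is below a threshold depending on $\zeta$, then

$$\sup_t\mathbb EV(Q(t))\le C_\zeta,\qquad\sup_t\mathbb E\big[V(Q(t));\,Q(t)\ne W(t)\big]\le C_\zeta\,\omega^{u/8}.$$

*Proof:* *Step 1: a slot that does not clear serves a large amount.* Call the fading *good* if all $h_k\ge\omega^{1/4}$ and all $G_{kj}\le\omega^{-1/4}$. It fails to be good with probability at most $C\omega^{1/4}$.

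Suppose the fading is good and $|r|\le m/4$. Then $e^{r_k}/h_k\le\omega^{-1/2}$ and $F_{kj}\le\omega^{1/4}$. For small $\omega$, the row sums of $\sum_nF^n$ are at most 2 and $\epsilon\sum_jG_{ij}p_j(r)\le1$. Differentiating $p=x+Fp$ gives

$$\frac{\partial p}{\partial r_i}=\frac{e^{r_i}}{h_i}\Big(1+\epsilon\sum_jG_{ij}p_j\Big)\sum_{n\geq0}F^n\mathbf e_i,$$

where $\mathbf e_i$ is the $i$th unit vector. So $\rho\,\partial\Pi/\partial r_i\le C\omega^{1/2}<\beta_i\le U_i'$. If $r_i<\sigma_iQ_i$, increasing $r_i$ lowers the objective.

Under good fading, the algorithm therefore either *clears* ($r=\sigma Q$) or serves $|r|>m/4$. Since every $b_i\ge u/2$,

$$\mathbb E\big[V(Q(t+1));\text{ slot }t\text{ does not clear}\big]\le C\omega^{u/8}\,\mathbb EV(Q(t)).\tag{10}$$

*Step 2: long silences have small weight.* There are at most $(n+1)^K$ nested sequences $S_1\supseteq\dots\supseteq S_n\ne\emptyset$. Each has probability at most $\prod_i\pi_{S_i}$. Given the sequence, the arrivals in (6) with $i\le n$ contribute the factor $\prod_{i=0}^n\prod_{k\in S_i}M_k(b_k)$ to the mean of $V$. The total weight of these sequences is therefore at most

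$$\psi_n=C(n+1)^K(1-1/K)^{\zeta n}.$$

Decomposing (6) by the last $n$ with $S_n\ne\emptyset$ gives $\mathbb EV(W)\le\sum_n\psi_n\le C_\zeta$.

*Step 3: comparison.* If $Q(t)\ne W(t)$, some earlier slot did not clear. Let $t-n-1$ be the last such slot. Then $S_n\ne\emptyset$, since otherwise the later clearing slots would have restored $Q(t)=W(t)$. Also,

$$Q_k(t)\le Q_k(t-n)+\sum_{i<n}\mathbf 1\{k\in S_i\}A_k(t-i).$$

The sets $S_1,\dots,S_n$ and these arrivals are independent of $Q(t-n)$ and of all earlier slots. Let $v_T=\max_{t\le T}\mathbb EV(Q(t))$, which is finite by Assumption 3. By (10) and Step 2, for $t\le T$,

$$\mathbb E[V(Q(t));\,Q(t)\ne W(t)]\le C\omega^{u/8}v_T\sum_n\psi_n\le C_\zeta\omega^{u/8}v_T.$$

Hence $v_T\le\mathbb EV(W)+C_\zeta\omega^{u/8}v_T$. For small $\omega$ this gives $v_T\le2\,\mathbb EV(W)$, and both claims follow. ∎

**Proof of Theorem 1.** Fix $\zeta=u/80$, and take $\omega_0\le1/e$ below the threshold in Lemma 6. Algorithm 1 is then admissible. At $\epsilon=0$ it makes the bracket in (5) vanish, so $\theta^*(0,\rho)=\theta^0$. Lemma 2 now gives $\Delta\ge\Delta_1$.

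Under Algorithm 1, Lemmas 3 and 6 give

$$\mathbb E\bar g(Q(t))\le\mathbb E\bar g(W(t))+\mathbb E[\bar g(Q(t));\,Q(t)\ne W(t)]\le\Delta_1+C\epsilon\,\omega^{\chi-1-u/20+u/8}.\tag{11}$$

Lemma 5 gives $\Delta_1\ge c\,\epsilon\,\omega^{\chi-1+u/40}$. So the last term in (11) is at most $C\omega^{u/20}\Delta_1$, and (5) proves the theorem with $\kappa=u/20$. ∎

**Proof of Theorem 2.** Theorem 1 gives $\Delta\asymp\Delta_1$ for $\omega\le\omega_0$. The lower bound follows from Lemma 5. The upper bound follows from Lemma 3, with $\zeta/4$ in place of $\zeta$, and the first claim of Lemma 6. That claim does not require $\omega$ to be small. ∎

## Appendix E: Proof of Theorem 3

Here $\omega=\epsilon$. By Theorem 1 it suffices to estimate $\Delta_1$. Put $Z_i=W_i+(\ln(1/h_i))^+$.

*Tails.* For $\pi_S>0$, let $\Xi_S$ be the sum of $N$ independent copies of $\sum_{i\in S}A_i$, where $\Pr[N\ge n]=\pi_S^n$. The classical Cramér–Lundberg estimate is

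$$\Pr[\Xi_S>x]\asymp e^{-\eta_Sx},\qquad x\ge0.$$

To see this, let $T$ be the first time the partial sums exceed $x$. Then $\Pr[\Xi_S>x]=\mathbb E\pi_S^T$. After tilting by $\eta_S$, this equals $e^{-\eta_Sx}$ times the mean of $e^{-\eta_S\cdot\text{overshoot}}$. The mean overshoot is bounded uniformly in $x$, because the steps have a finite second moment [12]. Jensen's inequality gives the estimate. We set $\Xi_S=0$ if $\pi_S=0$.

By (6), $Z_j+Z_k$ is the sum of the following independent terms.

- The two latest arrivals, which have all exponential moments.
- The two fading terms, each with tail $\asymp e^{-x}$.
- The arrivals during the joint silent period, distributed as $\Xi_{jk}$.
- The arrivals during the remaining silence of one link. This term is a mixture of $0$, $A_j+\Xi_j$ and $A_k+\Xi_k$. By (M2), the component for link $i$ has positive weight exactly when $\pi_i>0$.

A variable with tail $\asymp e^{-\eta'x}$ lies stochastically between two shifts of an exponential variable of rate $\eta'$. Convolving these exponentials gives

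$$\max_{\mathcal E}\Pr[Z_j+Z_k>x]\asymp(1+x)^{n^*-1}e^{-\eta x}.\tag{12}$$

*Lower bound.* Take a pair of maximal order in (12). Consider the event that its two latest arrivals are at least $q_0$, that $h_j,h_k\le1$, and that $2m\le Z_j+Z_k\le5m/2$.

Conditioning on the arrival and fading requirements increases $Z_j+Z_k$ stochastically. By (12), the event has probability at least $cm^{n^*-1}\epsilon^{2\eta}$ for small $\epsilon$. On it, the choice $q_i=W_i$ gives $\hat X_i=e^{Z_i}\le\epsilon^{-5/2}\le c_0/\rho$ and $\hat X_j\hat X_k\ge\epsilon^{-2}$. The other conditions of Lemma 4 hold independently with constant probability. This proves the lower bound.

*Upper bound.* Put

$$\Sigma=\max_{\mathcal E}(Z_j+Z_k)+\ln(2\bar G^2),\qquad v=(\Sigma-2m)^+.$$

Since $\ln\bar G$ has all exponential moments, $\Sigma$ satisfies the upper bound in (12).

If fewer than two links are active, then $g=0$. Otherwise choose $r=(\sigma W-v\mathbf 1)^+$. Then $x_i\le\sigma_ie^{Z_i-v}$, every active link lies in a compatible pair, and $Z\ge0$. Hence

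$$\max\{x_{(1)},x_{(2)}\}\le e^{\min(\Sigma,2m)}/(2\bar G^2).$$

So (7) applies and gives $\Pi(r)\le Ce^{\min(\Sigma,2m)}$. Each active link keeps a backlog of at most $v$. By (1) and $\rho\le\epsilon^3$,

$$g(W)\le C\epsilon\,e^{-(2m-\Sigma)^+}+C(v+v^2).$$

The second term has mean at most $Cm^{n^*-1}\epsilon^{2\eta}$. The first is at most $C\epsilon\,e^{3\eta(\Sigma-2m)/4}$, whose mean is $O(\epsilon^{1+3\eta/2})$. This is $O(\epsilon^{2\eta+1/2})$ because $\eta\le1$. ∎

## Appendix F: Proofs of Corollary 2 and Proposition 1

**Corollary 2.** The functions $U_k(y)=w_ky$ satisfy (1), and with these functions Algorithm 1 is the stated rule. They also solve (2) at $\rho=0$, with $\theta_k=w_k\lambda_k$. Telescoping as in (5) gives

$$L=w\cdot\lambda+\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\big[\rho\Pi(r)+w\cdot(\sigma Q-r)\big].$$

Let $g^w(Q)$ be the minimum of the bracket over $r$. It is nondecreasing in $Q$, since for a smaller $Q$ we may replace $r$ by $\min\{r,Q\}$. Hence $\theta^*(\epsilon,\rho)\ge w\cdot\lambda+\mathbb Eg^w(W)$.

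The function $g^w$ is the loss (3) formed with the linear $U_k$, plus one term for each link. The term for link $k$ is at most

$$\min\{w_kQ_k,\ \rho\gamma_ke^{Q_k}/h_k\}\le C(1+Q_k)\big(\rho e^{Q_k}/h_k\big)^{u/4}.$$

Its mean over the fading is at most $C\rho^{u/4}e^{b\cdot Q}$ for any safe $b$.

Take $\mu_0=8/u$. Then $\rho^{u/4}\le\epsilon^2\le\epsilon\,\omega^{\chi-1}$, so the bound of Lemma 3 also holds for the mean of $g^w$. As in (11), the cost of the rule exceeds $w\cdot\lambda+\mathbb Eg^w(W)$ by at most $C\epsilon^\kappa\Delta_1\le C\epsilon^\kappa\Delta$. ∎

At $\epsilon=0$, the same bounds and Lemma 6 give

$$\theta^*(0,\rho)\to w\cdot\lambda=\beta\cdot\mathbb EW\quad\text{as }\rho\to0.\tag{13}$$

**Proposition 1.** Fix a compatible pair $\{j,k\}$. Consider the event that both links are active, all the latest arrivals are at least $q_0$, and all direct gains and all $G_{il}$ of compatible pairs lie in $[1,2]$. Its probability is a positive constant independent of $\epsilon$ and $\rho$.

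On this event, any two active links satisfy $\mathrm{SINR}_i\,\mathrm{SINR}_l\le4/\epsilon^2$. Let $\bar v$ be the largest weight of an active link. Suppose both $j$ and $k$ have rate at least $q_0/2$. Then every rate is bounded by a constant $C_\epsilon$, and the objective is at most $KC_\epsilon\bar v$.

However, a link $i$ of weight $\bar v$ transmitting alone with $p_i=\bar v/(\rho\gamma_i)$ achieves at least $\bar v\,[\ln(\bar v/(\rho\gamma_i))-1]$. This exceeds $KC_\epsilon\bar v$ for small $\rho$.

So for small $\rho$, one of the links $j,k$ keeps a backlog of at least $q_0/2$, while the clearing chain empties both. Hence $\mathbb E\,\beta\cdot(Q(t)-W(t))\ge c$ for all $t\ge2$, and (13) completes the proof. ∎
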